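# A short proof of the Ernst–Théra–Zălinescu theorems on slice-continuous sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ernst, Théra and Zălinescu proved two theorems about slice-continuous sets in a reflexive Banach space. A non-constant real-valued continuous convex function with a global minimizer attains its infimum on every nonempty closed convex set exactly when its nonempty level sets are slice-continuous. A nonempty proper closed convex set can be strictly separated from every disjoint nonempty closed convex set exactly when it is slice-continuous. We give a short proof of both theorems, using only textbook functional analysis. The necessity of slice-continuity follows from one explicit family of test sets, $\{f\ge s+e^{-g}\}$, and holds in every normed space.

*Key words.* Slice-continuous set, support function, constrained convex optimization, strict separation.

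## 1. Introduction and notations

Let $X$ be a real reflexive Banach space. We consider two questions.

**(P1)** Which non-constant continuous convex functions $\Phi:X\to\mathbb R$ have a minimizer on every nonempty closed convex subset of $X$?

**(P2)** Which nonempty proper closed convex sets $C\subset X$ can be strictly separated from every disjoint nonempty closed convex set $K$, in the sense that $\sup_C f<\inf_K f$ for some $f\in X^*$?

In $\mathbb R^n$, the answer to (P2) is the class of *continuous* sets of Gale and Klee [5], those whose support function is continuous away from the origin. For reflexive spaces, Ernst, Théra and Zălinescu [4] showed that continuity must be required of every section by a closed linear manifold. These *slice-continuous* sets answer (P2). The functions in (P1) are those which have a global minimizer and whose nonempty level sets are slice-continuous. Both results are stated below as Theorems 1 and 2, with the hypotheses of [4].

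The proof in [4] passes through asymptotes and well-positioned sets. Necessity is split into two obstructions, each with its own construction, and a five-way equivalence links them to slice-continuity. Two substantial results of Adly, Ernst and Théra are imported: a characterization of well-positioned sets by their linear sections, and a separation theorem [1, Theorems 4.2 and 5.1].

Phung [6] later studied (P2) through barrier cones. He showed that the separation property makes the barrier cone open away from the origin, under any one of three additional hypotheses [6, Theorem 9]. His proof estimates the closed convex hull of a perturbed sequence, and it does not address (P1). These are the two texts with which we compare our argument. We recall a sequel to [4], subtitled *Some complements*, but have not been able to consult it.

The simplification comes from the sets

$$K=\{x: f(x)\ge s+e^{-g(x)}\},\qquad f,g\in X^*.$$

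If $s$ is the supremum of $f$ on a level set, then $K$ is closed, convex and disjoint from that level set. Minimizing $\Phi$ on $K$ shows that $f$ remains bounded above on the level set after a small perturbation in the direction $g$. Since $g$ is arbitrary, the support function is continuous at $f$. This replaces both constructions of [4], and the theory of asymptotes and well-positioned sets is no longer needed.

Several ingredients are borrowed.

- A plane region with an asymptote is used as a test set in [4, Lemma 2], together with convex combinations with a fixed point. There the region is placed inside a two-dimensional subspace of $X$. The change made here is to take its inverse image under $(f,g):X\to\mathbb R^2$.
- Lemma 1 is classical; see Rockafellar [7], and compare [6, Theorem 7]. We include its proof.
- Proposition 2 combines the usual recession argument (see [2], [1] and [6, Theorem 8]) with a linear functional on a plane taken from the proof of [4, Proposition 1].

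Section 2 treats necessity and Section 3 sufficiency. The two theorems follow in Sections 4 and 5, and Section 6 records some by-products. The other characterizations and corollaries in [4] are neither used nor reproved.

All spaces are real, and dual spaces carry the norm topology. The support function of a nonempty subset $C$ of a normed space $E$ is
$$\sigma_C:E^*\to\mathbb R\cup\{+\infty\},\qquad \sigma_C(f)=\sup_{x\in C}f(x).$$
The level sets of a function $\Phi$ are denoted by $C_r=\{x:\Phi(x)\le r\}$, and $\rightharpoonup$ denotes weak convergence. We use the following standard facts [3, 8]:

- the Hahn–Banach separation theorem, and hence the weak closedness of closed convex sets and the weak lower semicontinuity of continuous convex functions;
- weakly bounded subsets of a normed space are bounded;
- bounded sequences in a reflexive space have weakly convergent subsequences;
- a proper convex function is continuous at a point of its domain if and only if it is bounded above near that point.

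## 2. A necessary condition

### 2.1. Continuous and slice-continuous sets

**Definition 1** ([5, 4]). A nonempty closed convex subset $C$ of a normed space $E$ is *continuous* if $\sigma_C$ is continuous at every $f\in E^*\setminus\{0\}$. It is *slice-continuous* if, for every $c\in C$ and every closed linear subspace $V$ of $E$, the set $(C-c)\cap V$ is a continuous subset of $V$.

This is the definition of [4], with the closed linear manifolds meeting $C$ written as $c+V$. The base point does not matter, because a translation adds a continuous linear function to the support function.

Being lower semicontinuous, $\sigma_C$ is continuous wherever it equals $+\infty$. The next lemma deals with the remaining points.

**Lemma 1.** *Let $C$ be a nonempty subset of a normed space $E$, and let $f\in E^*$ be bounded above on $C$. The following are equivalent:*

(a) *$\sigma_C$ is continuous at $f$;*

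(b) *$f+\varepsilon\|\cdot\|$ is bounded above on $C$ for some $\varepsilon>0$;*

(c) *for every $g\in E^*$ there is $N>0$ such that $Nf+g$ is bounded above on $C$.*

*Proof of Lemma 1:* The equivalence of (a) and (b) follows from the convexity of $\sigma_C$ and the identity
$$\sup_{\|g\|\le\varepsilon}\sigma_C(f+g)=\sup_{x\in C}\big(f(x)+\varepsilon\|x\|\big).$$
For (b) $\Rightarrow$ (c), take $N=(1+\|g\|)/\varepsilon$.

Assume (c), and put $\rho(x)=1+\sigma_C(f)-f(x)$, so that $\rho\ge1$ on $C$. For each $g\in E^*$ there are $M,N>0$ with $g\le M+N\rho\le(M+N)\rho$ on $C$. Thus $\{x/\rho(x):x\in C\}$ is weakly bounded, hence bounded in norm by some $R>0$. This means that $f+R^{-1}\|\cdot\|\le1+\sigma_C(f)$ on $C$. $\square$

### 2.2. The test sets

Both (P1) and (P2) reduce to the following condition on a level $m$ of $\Phi$:

**(S$_m$)** *Every closed convex set disjoint from $C_m$ is disjoint from $C_r$ for some $r>m$.*

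**Proposition 1.** *Let $E$ be a normed space and let $\Phi:E\to\mathbb R$ be convex and continuous. If $C_m$ is nonempty and* (S$_m$) *holds, then $C_m$ is slice-continuous.*

*Proof of Proposition 1:* For $c\in C_m$ and a closed subspace $V$, the function $v\mapsto\Phi(c+v)$ on $V$ satisfies the same hypotheses. It therefore suffices to prove that $C_m$ is continuous.

Let $f\ne0$ with $s:=\sigma_{C_m}(f)<\infty$, and let $g\in E^*$. We verify Lemma 1(c). The set
$$K:=\{x\in E:f(x)\ge s+e^{-g(x)}\}\tag{1}$$
is closed, convex and disjoint from $C_m$. Hence $K\cap C_r=\emptyset$ for some $r>m$.

Choose $z$ with $f(z)>s$, and then $\lambda\in(0,1)$ with $(1-\lambda)m+\lambda\Phi(z)\le r$. The set $(1-\lambda)C_m+\lambda z$ lies in $C_r$, and the supremum of $f$ on it is $(1-\lambda)s+\lambda f(z)>s$. So there is $p\in C_r$ with $f(p)=s+2\delta$, where $\delta>0$.

For $x\in C_m$, the segment $[p,x]\subset C_r$ crosses the hyperplane $\{f=s+\delta\}$ at
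$$q=p+\delta\,\frac{x-p}{f(p)-f(x)}.$$
Since $q\notin K$, we have $\delta<e^{-g(q)}$, that is,
$$\frac{g(x)-g(p)}{f(p)-f(x)}<\frac{-\ln\delta-g(p)}{\delta}.$$
The right-hand side does not depend on $x$. If $N>0$ exceeds it, then $Nf+g\le Nf(p)+g(p)$ on $C_m$, as required. $\square$

## 3. A sufficient condition

**Proposition 2.** *Let $X$ be a reflexive Banach space and let $\Phi:X\to\mathbb R$ be convex and continuous. Suppose that $C_m$ is nonempty and slice-continuous, and that*
$$f+\varepsilon\|\cdot\|\ \text{ is bounded above on }C_r\tag{2}$$
*for some $r>m$, $f\in X^*$ and $\varepsilon>0$. Then* (S$_m$) *holds.*

*Proof of Proposition 2:* After a translation we may assume that $0\in C_m$. Let $K$ be a closed convex set meeting every level set above the level $m$. We must show that $K$ meets $C_m$.

Choose $x_n\in K\cap C_r$ with $\limsup\Phi(x_n)\le m$. If $(x_n)$ has a bounded subsequence, a weak cluster point of that subsequence lies in $K\cap C_m$. Otherwise $\|x_n\|\to\infty$, and we may assume that $x_n/\|x_n\|\rightharpoonup w$. By (2), $f(w)\le-\varepsilon$, so $w\ne0$.

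For $u\in X$ and $t\ge0$, put $\lambda_n=t/\|x_n\|$. Then $u_n:=(1-\lambda_n)u+\lambda_nx_n\rightharpoonup u+tw$. For large $n$ we have $\Phi(u_n)\le(1-\lambda_n)\Phi(u)+\lambda_nr$, and also $u_n\in K$ if $u\in K$. Passing to the limit gives
$$C_m+\mathbb R_+w\subset C_m,\qquad K+\mathbb R_+w\subset K.\tag{3}$$

Fix $y\in K$. It is enough to find $\tau\in\mathbb R$ with $y+\tau w\in C_m$, for then (3) gives $y+\max(\tau,0)w\in K\cap C_m$. If $y\in\mathbb Rw$, choose $\tau$ with $y+\tau w=0$.

Otherwise, define $h(ay+bw)=a$ on the plane $V=\operatorname{span}\{y,w\}$. This nonzero functional vanishes on the ray $\mathbb R_+w\subset C_m\cap V$, so it fails Lemma 1(b) for the set $C_m\cap V$. That set is continuous in $V$, so $h$ cannot be bounded above on it. Thus $ay+bw\in C_m$ for some $a\ge1$ and $b\in\mathbb R$. Since $0\in C_m$, convexity gives $y+(b/a)w\in C_m$. $\square$

## 4. The main result

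**Theorem 1** ([4, Theorem 1]). *Let $X$ be a reflexive Banach space, and let $\Phi:X\to\mathbb R$ be a non-constant continuous convex function with a global minimizer. The following are equivalent:*

(a) *$\Phi$ has a minimizer on every nonempty closed convex subset of $X$;*

(b) *all nonempty level sets of $\Phi$ are slice-continuous.*

*Proof of Theorem 1:* (a) $\Rightarrow$ (b). If a nonempty closed convex set $K$ misses $C_m$, then $\min_K\Phi>m$. So (S$_m$) holds for every $m$, and Proposition 1 applies.

(b) $\Rightarrow$ (a). Let $K$ be nonempty, closed and convex, and put $m=\inf_K\Phi$. Since $\Phi$ has a global minimizer, $m$ is finite and $C_m\neq\emptyset$.

A non-constant convex function on $X$ is unbounded above, so $C_{m+1}\ne X$. By the Hahn–Banach theorem, some $f\ne0$ is bounded above on $C_{m+1}$. This set is continuous, so Lemma 1 gives (2) with $r=m+1$, and Proposition 2 gives (S$_m$). As $K$ meets every level set above the level $m$, it meets $C_m$. $\square$

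## 5. Strict separation of convex sets

**Theorem 2** ([4, Theorem 2]). *Let $C$ be a nonempty proper closed convex subset of a reflexive Banach space $X$. The following are equivalent:*

(a) *$C$ can be strictly separated from every nonempty closed convex set disjoint from it;*

(b) *$C$ is slice-continuous.*

*Proof of Theorem 2:* As in [4], take $\Phi=\operatorname{dist}(\cdot,C)$, so that $C_0=C$. By the Hahn–Banach theorem, two nonempty convex sets can be strictly separated exactly when the distance between them is positive. Hence (a) is equivalent to (S$_0$), and (a) $\Rightarrow$ (b) follows from Proposition 1.

Assume (b). Since $C\ne X$, some $f\ne0$ is bounded above on $C$. By Lemma 1, so is $f+\varepsilon\|\cdot\|$ for some $\varepsilon>0$. This function is Lipschitz, so it is also bounded above on $C_1$. Proposition 2 gives (S$_0$). $\square$

## 6. Dimension reduction and concluding remarks

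The proof identifies an explicit family of constraint sets on which it suffices to test $\Phi$. It may be compared with [4, Corollary 1], where the test sets are all closed linear manifolds and all two-dimensional closed convex sets.

**Corollary 1.** *Under the hypotheses of Theorem 1, conditions* (a) *and* (b) *hold if and only if $\Phi$ has a minimizer on every nonempty set*
$$\{x\in L:\alpha(x)\ge e^{\beta(x)}\},$$
*where $L$ is either $X$ or a two-dimensional linear manifold, and $\alpha,\beta$ are continuous affine functions on $L$.*

*Proof of Corollary 1:* These sets are closed and convex, so the condition is necessary. Conversely, to prove that the section of a level set by $L$ is continuous, Proposition 1 uses only the sets (1) inside $L$, which have the stated form. The proof of (b) $\Rightarrow$ (a) uses continuity only for the level sets themselves and for their plane sections. $\square$

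Finally, Proposition 1 uses neither reflexivity nor completeness, so the implications (a) $\Rightarrow$ (b) of both theorems hold in every normed space. In particular, a nonempty closed convex subset $C$ of a normed space with property (a) of Theorem 2 is continuous, and so $\{f\neq0:\sigma_C(f)<\infty\}$ is open. This is the conclusion of [6, Theorem 9], without its additional hypotheses.
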